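# Multicalibration without Decontamination: Minimax Sample Complexity for Every Finite Weak-Supervision Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly supervised multicalibration currently rests on decontamination: a known linear map that turns weak observations into unbiased estimates of clean-label moments. The contamination is often unknown, and in some models no such map exists. We determine, up to logarithmic factors, the sample complexity of estimating and attaining multicalibration for every finite weak-supervision model that includes unlabeled target data. Labels may be multiclass, annotations may refer to tuples, and the mechanism may be any member of an arbitrary known set. For $M$ witnesses the answer is $N_{\rm id}+N_{\rm det}\log M$, where both quantities are computed on a feature space with two points. For binary labels and the ECE form of multicalibration, one further explicit term completes the formula. Our algorithm learns a decontaminator that is valid only on the tests it needs, and it returns a deterministic predictor. Decontamination turns out to be unnecessary, and the usual reduction to one-point marginals can be polynomially suboptimal. When informative weak data have unknown contamination, $\widetilde O(\varepsilon^{-2})$ clean labels suffice for any number of witnesses.

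## 1 Introduction

A predictor is multicalibrated if its residuals are uncorrelated with a prescribed family of subgroup- and score-dependent tests [13, 10]. These residuals involve the true label, which is often the most expensive part of the data. Weakly supervised learning (WSL) works with cheaper signals, such as positive-unlabeled (PU) samples, two unlabeled mixtures (UU), noisy annotations, or similarity judgments.

Futami and Ishida [9] connected the two subjects. They apply the decontamination identities of Chiang and Sugiyama [5] to calibration residuals. This gives estimators of the multicalibration error, and a post-processing method that needs $O(\varepsilon^{-4}\log M)$ weak samples for $M$ witnesses. They name two limitations: the contamination parameters must be supplied, and the labels are binary. There is also a third. A decontaminator need not exist, and their coefficients for similarity data diverge as the classes become balanced. This leaves open which kinds of weak supervision permit multicalibration, and at what cost.

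We answer this question for all finite models at once. Suppose that the feature is a single bit. Let $N_{\rm id}$ be the number of weak observations needed to *identify* the bit's correlation with the label when the mechanism is unknown. Let $N_{\rm det}$ be the number needed to *detect* that this correlation is nonzero. We show that these two numbers govern multicalibration on every feature space.

The difficulty is that identification is nonlinear, while sample-efficient multicalibration needs a linear estimate from each observation. We resolve this with a short list of anchor functions. The anchors turn the other instances of a tuple into weak labels, and a duality argument yields a linear decontaminator that is accurate on their convex hull. If the decontaminator cannot be certified on a test that the learner needs, that test becomes a new anchor. This happens only logarithmically often.

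We make three contributions. First, Theorem 1 gives matching upper and lower bounds $N_{\rm id}+N_{\rm det}\log M$ for both estimation and learning. Uncertainty about the mechanism therefore has an additive cost that does not grow with the witness class. Second, Theorem 2 gives the corresponding formula for the expected calibration error (ECE) form of multicalibration. The clean-label rate $\widetilde\Theta(\varepsilon^{-3})$ of [6, 16] is a special case. Finally, we evaluate the formulas in three settings where decontamination is unknown, inefficient, or impossible.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, and Section 5 describes the algorithm. The appendices contain the proofs.

## 2 Related work

With clean binary labels, Collina et al. [6] proved that ECE multicalibration has sample complexity $\widetilde\Theta(\varepsilon^{-3})$. Noarov and Roth [16] attained this rate with deterministic predictors and obtained $\widetilde O(\varepsilon^{-2}\log M)$ for $M$ outcome-indistinguishability tests [8]. Okoroafor [17] gave an oracle-efficient version. We use the minimax online-to-batch method of Gupta et al. [11]. Our rounding step follows the idea of [16] that a preliminary estimate should limit randomization on atoms. We replace their confidence intervals, which weak data need not provide, by one extra witness. Our ECE lower bound adapts the staircase of [6].

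Under weak supervision, Kiryo et al. [14] estimate ECE from PU data. Futami and Ishida [9] treat known decontaminators and bound the effect of plugging in estimated parameters. Hanada and Futami [12] estimate unknown annotator noise and use it to evaluate and recalibrate a binary predictor. These works give upper bounds for models that admit a linear correction. For classification, conditions for learning from indirect or aggregate signals appear in [19, 20, 22].

Our analysis also draws on three classical ideas. Moduli of continuity govern the estimation of a single linear functional [7]; over nonconvex models, linear estimators need not attain them [4]. Co-training uses one view as a weak label for another [2]. The determinant argument that bounds our number of anchors comes from barycentric spanners [1].

## 3 Preliminaries

### 3.1 Multicalibration

Let $\mathcal Y$ be a finite label set with $|\mathcal Y|\ge2$. Let $\mathcal S\subset\mathbb R^{\mathcal Y}$ be the probability simplex, with vertices $\mathbf e_y$. A predictor is a measurable map $f:\mathcal X\to\mathcal S$. A witness is a measurable map $a:\mathcal X\times\mathcal S\to[-1,1]^{\mathcal Y}$.

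**Definition 1 (Multicalibration).** For a finite witness class $\mathcal A$, set
$$R_a(f)=\mathbb E\langle a(X,f(X)),\mathbf e_Y-f(X)\rangle,\qquad \mathrm{MC}_{\mathcal A}(f)=\max_{a\in\mathcal A}|R_a(f)|.$$
When $\mathcal Y=\{0,1\}$, we identify $f$ with its probability of label $1$. For a class $\mathcal C$ of groups $c:\mathcal X\to[0,1]$, set
$$\mathrm{ECE}_{\mathcal C}(f)=\max_{c\in\mathcal C}\ \sup_{w}\big|\mathbb E[c(X)w(f(X))(Y-f(X))]\big|,$$
where $w$ ranges over all measurable maps $[0,1]\to[-1,1]$.

The witnesses $a(x,v)=c(x)w(v)\mathbf e_1$ give the definition used in [9].

### 3.2 Weak-supervision models

Fix a finite set $\mathcal U$ of $K$ latent states, a finite set $\mathcal Z$ of tags, and a tuple length $k$.

**Definition 2 (Finite weak-supervision model).** A *mechanism* $\theta$ is a distribution of $(Y,U_0,\dots,U_k,Z)$ on $\mathcal Y\times\mathcal U^{k+1}\times\mathcal Z$. A *model* $\Theta$ is any nonempty set of mechanisms. A *world* consists of some $\theta\in\Theta$ and arbitrary distributions $(P_u)_{u\in\mathcal U}$ on $\mathcal X$. Given a draw from $\theta$, the instances $X_i\sim P_{U_i}$ are independent. The target pair is $(X,Y)=(X_0,Y)$. The learner sees independent copies of the *record* $O=(Z,X_1,\dots,X_k)$.

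Usually $\mathcal U=\mathcal Y$ and $U_0=Y$. The definition covers the following settings.

- In PU and UU learning, each coordinate of the record comes from one source.
- For noisy, partial, complementary, or crowdsourced labels, $k=1$ and $Z$ is the annotation.
- For similarity labels, label proportions, and multiple-instance learning, $Z$ is a function of $U_1,\dots,U_k$.
- For positive-confidence data with finitely many confidence values, the latent state is the confidence.

The set $\Theta$ expresses whatever is known about priors and noise rates.

Algorithms know $\Theta$, $\mathcal X$, and the witnesses, and they may use random bits. Let $n_{\rm est}(\varepsilon,M)$ be the least number of records that suffices to estimate $\mathrm{MC}_{\mathcal A}(f)$ within $\varepsilon$, with probability at least $3/4$ in every world. This must be possible for every $\mathcal X$, every $|\mathcal A|\le M$, and every given $f$. Define $n_{\rm learn}(\varepsilon,M)$ in the same way for returning a predictor with $\mathrm{MC}_{\mathcal A}\le\varepsilon$. Define $n_{\rm ECE}(\varepsilon,M)$ for returning one with $\mathrm{ECE}_{\mathcal C}\le\varepsilon$ when $|\mathcal C|\le M$.

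The following assumption is needed only in the lower bounds for learning.

**Assumption 1.** (a) Under every $\theta\in\Theta$, the states $U_1$ and $U_0$ have the same law. (b) Under some $\theta^*\in\Theta$, the variables $Y$ and $U_0$ are dependent.

Part (a) says that each record contains an instance from the target marginal. Part (b) excludes models in which features never carry information about the label. By (b), we can fix $b^*:\mathcal U\to[-1,1]$ such that, under $\theta^*$,
$$\mathbb E\,b^*(U_0)=0,\qquad \nu:=\max_y|\mathbb E[b^*(U_0)\mathbf 1\{Y=y\}]|>0 .$$

Throughout, $C$ and $c$ denote positive constants that depend only on $k,K,|\mathcal Y|,|\mathcal Z|$. **They do not depend on $\Theta$.** We take $0<\varepsilon<1/|\mathcal Y|$, $0<\delta\le1/2$, and $M\ge2$.

## 4 The sample complexity of weakly supervised multicalibration

### 4.1 A unified characterization

For $b\in[-1,1]^{\mathcal U}$, consider the world with $\mathcal X=\{\pm1\}$ in which $P_u$ has mean $b(u)$. Let $Q_{\theta,b}$ be the law of its records, and put
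$$T_\theta(b)=\big(\mathbb E_\theta[b(U_0)\mathbf 1\{Y=y\}]\big)_{y\in\mathcal Y}.$$
Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The *identification cost* and the *detection cost* are
$$N_{\rm id}(\varepsilon)=\sup\big\{H^{-2}(Q_{\theta,b},Q_{\theta',b'}):\ \|T_\theta(b)-T_{\theta'}(b')\|_\infty>\varepsilon\big\},$$
$$N_{\rm det}(\varepsilon)=\sup\big\{1/\chi^2(Q_{\theta,b}\,\|\,Q_{\theta,0}):\ \|T_\theta(b)\|_\infty>\varepsilon\big\}.$$
Here $\theta,\theta'$ range over $\Theta$, with $1/0=\infty$ and $\sup\emptyset=0$. Since $H^2\le\chi^2$, we have $N_{\rm det}\le N_{\rm id}$. Set
$$N(\varepsilon,M)=N_{\rm id}(\varepsilon)+N_{\rm det}(\varepsilon)\log M,\qquad L=\log(3+N_{\rm det}(\varepsilon)).$$

**Theorem 1 (Finite witness classes).** Let $\Theta$ be any model.

(i) If $|\mathcal A|\le M$, then
$$CL\big\{N_{\rm id}(\varepsilon)\log(L/\delta)+N_{\rm det}(\varepsilon)\log M\big\}$$
records suffice, with probability at least $1-\delta$, for each of the following tasks:

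- estimating every $R_a(f)$ within $C\varepsilon$, for a given $f$;
- returning a deterministic predictor $f$ with $\mathrm{MC}_{\mathcal A}(f)\le C\varepsilon$.

(ii) We have $n_{\rm est}(\varepsilon,M)\ge N(6\varepsilon,M)/6$. Under Assumption 1, if $\varepsilon\le\nu/7$, then also
$$n_{\rm learn}(\varepsilon,M)\ge c\nu^2N(6\varepsilon,M).$$

The bounds match up to a factor of order $L\log(4L)$ and a constant rescaling of $\varepsilon$. They also apply to partially identified models, where $N_{\rm id}$ is infinite below some accuracy.

ECE involves infinitely many witnesses, and discretizing the scores multiplies $N_{\rm det}$ by $1/\varepsilon$. This can be wasteful. A predictor that needs many score levels is itself informative, and applying it to the other instances of a tuple strengthens the supervision.

To quantify this effect, let $p_z=\mathbb P_\theta(Z=z)$. For $b,\beta\in[-1,1]^{\mathcal U}$, define
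$$I_\theta(b\mid\beta)=\sum_{z:p_z>0}\frac1{p_z}\sum_{(g_1,\dots,g_k)}\Big(\mathbb E_\theta\Big[\mathbf 1\{Z=z\}\prod_{i=1}^kg_i(U_i)\Big]\Big)^2. \tag{1}$$
The inner sum runs over the words in the three symbols $1,\beta,b$ that contain $b$. Parseval's identity gives $I_\theta(b\mid0)=\chi^2(Q_{\theta,b}\|Q_{\theta,0})$.

The *strength* of $\beta$ is $\kappa_\theta(\beta)=\max_y|\mathrm{Cov}_\theta(\mathbf 1\{Y=y\},\beta(U_0))|$. Define
$$N_{\rm det}(\varepsilon\mid s)=\sup\{1/I_\theta(b\mid\beta):\ \|T_\theta(b)\|_\infty>\varepsilon,\ \kappa_\theta(\beta)\ge s\},$$
$$N_{\rm lev}(\varepsilon)=\sup_{0<s\le1}\ \frac s\varepsilon\,N_{\rm det}(\varepsilon\mid s).$$
Note that $N_{\rm det}(\varepsilon\mid s)\le N_{\rm det}(\varepsilon\mid0)=N_{\rm det}(\varepsilon)$.

**Theorem 2 (ECE multicalibration).** Let $\Theta$ be any model with binary labels, and set $N^*(\varepsilon,M)=N(\varepsilon,M)+N_{\rm lev}(\varepsilon)$.

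(i) If $|\mathcal C|\le M$, then $N^*(\varepsilon,M)\cdot\mathrm{poly}(L,\log(1/(\varepsilon\delta)))$ records suffice to return, with probability at least $1-\delta$, a deterministic predictor with $\mathrm{ECE}_{\mathcal C}\le C\varepsilon$.

(ii) Under Assumption 1, if $\varepsilon\le\nu/512$ and $M\ge1/\varepsilon$, then
$$n_{\rm ECE}(\varepsilon,M)\ge c\nu^3N^*(C\varepsilon,M).$$

With clean labels, the three costs have orders $\varepsilon^{-2}$, $\varepsilon^{-2}$, and $\varepsilon^{-3}$. This recovers the rate of [6, 16].

**Corollary 1 (Feasibility and exponents).** Let $\Theta$ be compact and satisfy Assumption 1. Multicalibration can be learned to every accuracy if and only if
$$Q_{\theta,b}=Q_{\theta',b'}\ \Longrightarrow\ T_\theta(b)=T_{\theta'}(b').$$
If this holds and $\Theta$ is semialgebraic, there are rational numbers $\alpha\ge\alpha'\ge2$ such that both $n_{\rm est}$ and $n_{\rm learn}$ are $\widetilde\Theta(\varepsilon^{-\alpha}+\varepsilon^{-\alpha'}\log M)$ as $\varepsilon\to0$.

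The identification cost can also be paid with clean labels, in which case the mechanism need not be modeled.

**Corollary 2 (Few clean labels).** Let $\bar N\ge1$ be an upper bound on $N_{\rm det}(\varepsilon)$ for the model $\{\theta\}$, where $\theta$ is the true mechanism. Put $\bar L=\log(3+\bar N)$. An algorithm that knows only $\bar N$ and $K$ achieves both conclusions of Theorem 1(i) from
$$C\bar L\bar N\log(M\bar L/\delta)\ \text{ records}\qquad\text{and}\qquad C\bar L\varepsilon^{-2}\log(\bar L/\delta)\ \text{ clean pairs}.$$

### 4.2 Three concrete examples

In these examples $\varepsilon$ is below a small absolute constant. Appendix D contains the calculations.

**PU and UU learning with unknown parameters.** Suppose that the class prior and the positive fractions of two sources are unknown, except that the fractions differ by at least $\Delta$. Then $N_{\rm id}=\infty$, while $N_{\rm det}(\varepsilon)\le9/(\Delta\varepsilon)^2$. Weak data alone are insufficient, but Corollary 2 applies.

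For ECE with polynomially many groups, take as score tests all sign patterns on $\lceil1/\varepsilon\rceil$ equal bins, and round the output to bin midpoints. Then $\widetilde O(\varepsilon^{-2})$ clean labels and $\widetilde O(\Delta^{-2}\varepsilon^{-3})$ weak records suffice, whereas clean labels alone cost $\widetilde\Theta(\varepsilon^{-3})$. The clean budget is optimal up to logarithms, because the prior must be estimated even when the features are uninformative.

**Similar and dissimilar pairs.** Two independent instances are tagged according to whether their labels agree. The class prior $\pi$ is unknown, with $2\pi-1\in[\Delta,1/2]$. Then
$$N_{\rm id}\asymp\frac1{\Delta^2\varepsilon^2},\qquad N_{\rm det}\asymp\frac1{(\Delta+\varepsilon)^2\varepsilon^2},\qquad N_{\rm lev}\asymp\frac1{(\Delta+\varepsilon)\varepsilon^3}.$$
For $\varepsilon\le\Delta$ and $1/\varepsilon\le M\le\mathrm{poly}(1/\varepsilon)$, ECE multicalibration therefore takes $\widetilde\Theta(\Delta^{-1}\varepsilon^{-3})$ pairs.

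The estimator in [9] uses draws from the one-point marginals of similar and dissimilar pairs. Every method limited to independent draws from those marginals needs $\Omega(\Delta^{-2}\varepsilon^{-3})$ of them, even if it knows $\pi$. At $\Delta=\varepsilon$, the two rates are $\varepsilon^{-4}$ and $\varepsilon^{-5}$.

**Tuples with a fixed number of positives.** Each record is an untagged triple with exactly one positive instance, in a uniformly random position. The class prior is $1/3$. All one-point marginals equal the target marginal, which is the case excluded by the risk rewrite of [21]. Here $N_{\rm id}\asymp\varepsilon^{-6}$ and $N_{\rm det}\asymp\varepsilon^{-4}$.

No fixed number of records yields a bounded unbiased estimator of $T_\theta(b)$, since that would imply $N_{\rm id}=O(\varepsilon^{-2})$. Multicalibration is nevertheless possible, and both theorems give the rate
$$\widetilde\Theta(\varepsilon^{-6}+\varepsilon^{-4}\log M).$$

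## 5 Post-processing methods

### 5.1 Learning a local decontaminator

For $g:\mathcal X\to[-1,1]$, let $b^g(u)=\int g\,dP_u$ and $T_y(g)=\mathbb E[g(X)\mathbf 1\{Y=y\}]$. Thus $T(g)=T_\theta(b^g)$.

We allow a starting function $h_0:\mathcal X\to\{-1,0,1\}$ and a known number $s$ with $\kappa_\theta(b^{h_0})\ge s$. Theorem 1 uses $h_0=0$ and $s=0$. We may assume that $N_{\rm id}(\varepsilon)<\infty$. Put
$$\eta=\big(3^{k+2}|\mathcal Z|\,N_{\rm det}(\varepsilon\mid s)\big)^{-1/2}.$$
The choice $b=1$ shows that $N_{\rm det}(\varepsilon\mid s)\ge3^{-k}$, so $\eta\le1/3$. From an initial batch we compute the tag frequencies $\widehat p_z$ and set $\omega_z=\sqrt{\widehat p_z}+2\eta$.

Let $\mathcal H$ be a finite set of functions $\mathcal X\to[-1,1]$, called *anchors*. Let $\mathrm{aconv}\,\mathcal H$ be the convex hull of $\pm\mathcal H$. A *probe* $j$ consists of a tag $z$, a position $i\le k$, and an anchor $h_l$ for each position $l\ne i$. Define
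$$\psi_j(O;g)=\frac{\mathbf 1\{Z=z\}}{\omega_z}\,g(X_i)\prod_{l\ne i}h_l(X_l),\qquad \Psi_{\mathcal H}(g)=\big(\mathbb E\,\psi_j(O;g)\big)_j .$$
We write $\widehat\Psi_{\mathcal H}$ for the empirical version. A local decontaminator is a family of vectors $\xi_y$ such that $T_y(g)\approx\langle\xi_y,\Psi_{\mathcal H}(g)\rangle$ on the functions of interest.

Those functions are supplied by a *proposer*. This is any procedure that receives $(\mathcal H,\xi)$, may draw fresh records, and returns a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$.

**Algorithm 1 (Anchored decontamination).** Start with $\mathcal H=\{1,h_0\}$ and repeat the following steps, using fresh records in each.

1. For every new anchor $h$, compute an estimate $\widehat T(h)$ by fitting the one-bit model (Lemma 1).
2. For every $y$, find $\xi_y$ with $\|\xi_y\|_1\le\varepsilon/\eta$ and $|\widehat T_y(h)-\langle\xi_y,\widehat\Psi_{\mathcal H}(h)\rangle|\le3\varepsilon$ for all $h\in\mathcal H$.
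3. Obtain a class $\mathcal G$ from the proposer.
4. Call $g\in\mathcal G$ *explained* if, for some $h\in\mathrm{aconv}\,\mathcal H$, the remainder $r=(g-2Kh)/(2K+1)$ satisfies $\|\widehat\Psi_{\mathcal H\cup\{r\}}(r)\|_\infty\le\eta/2$. If every $g$ is explained, stop. Otherwise add an unexplained $g$ to $\mathcal H$.

We say that $\mathcal G$ has *complexity at most $m$* if
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{t\le n}\sigma_tg(x_t)\Big|\le\sqrt{mn}$$
for all $n$ and all $x_1,\dots,x_n$, where the $\sigma_t$ are independent uniform signs. A finite class has complexity at most $2\log(2|\mathcal G|)$. All our classes lie in finite-dimensional spaces, so the suprema below are measurable.

**Proposition 1 (Guarantee for Algorithm 1).** Suppose that every proposed class has complexity at most $m$. With probability at least $1-\delta$, Algorithm 1 stops within $CL$ rounds. Apart from the proposer's records, it uses at most
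$$CL\{N_{\rm id}(\varepsilon)\log(L/\delta)+mN_{\rm det}(\varepsilon\mid s)\} \tag{2}$$
records. For every $y$ and every $g$ in the last proposed class,
$$|T_y(g)-\langle\xi_y,\Psi_{\mathcal H}(g)\rangle|\le16K\varepsilon. \tag{3}$$
The same holds with $17K\varepsilon$ if $\Psi_{\mathcal H}$ is replaced by its estimate from Step 4.

### 5.2 From a decontaminator to a predictor

To learn a predictor, the proposer runs an online multicalibration algorithm using the current decontaminator. It then proposes the functions on which the analysis of that run depends. Either the run is certified, or a new anchor is found. A final rounding step removes the randomness from the predictor.

**Proposition 2 (Learning from a starting function).** Given $h_0$ and $s$ as above, both tasks of Theorem 1(i) can be solved within the budget (2), with $m=\log M$.

To post-process a base predictor $f_0$, add the witness $a(x,v)=f_0(x)-v$. Expanding the square gives
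$$\mathbb E\|\mathbf e_Y-f(X)\|_2^2-\mathbb E\|\mathbf e_Y-f_0(X)\|_2^2\le2R_a(f).$$
Hence the Brier score increases by at most $C\varepsilon$.

## 6 Conclusion and limitations

For every finite weak-supervision model with unlabeled target data, the feasibility and the sample complexity of multicalibration reduce to finite-dimensional calculations. The reduction covers unknown contamination and multiclass labels, and it does not require an unbiased risk rewrite.

Our bounds leave logarithmic gaps, and we have not optimized their dependence on the alphabet sizes or the tuple length. Continuous confidence values fall outside the model. The sharp ECE formula is proved only for binary labels. We make no claim about running time.

## Appendix A. Proofs for the local decontaminator

Let an event have probability $p$ and empirical frequency $\widehat p$ in $n$ trials. By Bernstein's inequality, with probability at least $1-\delta$,
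$$|\sqrt{\widehat p}-\sqrt p|\le C\sqrt{\log(1/\delta)/n}. \tag{4}$$
An initial batch of $C\eta^{-2}\log(1/\delta)$ records therefore ensures, with probability at least $1-\delta/2$, that
$$\sqrt{p_z}+\eta\le\omega_z\le\sqrt{p_z}+3\eta\qquad\text{for all }z. \tag{5}$$
We condition on this event. By conditional independence of the instances,
$$A_z(g_1,\dots,g_k):=\mathbb E\Big[\mathbf 1\{Z=z\}\prod_ig_i(X_i)\Big]=\mathbb E_\theta\Big[\mathbf 1\{Z=z\}\prod_ib^{g_i}(U_i)\Big]. \tag{6}$$

### A.1 Auxiliary lemmas

**Lemma 1 (One function).** For a fixed $h:\mathcal X\to[-1,1]$, a sample of $CN_{\rm id}(\varepsilon)\log(1/\delta)$ records gives an estimate with $\|\widehat T(h)-T(h)\|_\infty\le\varepsilon$, with probability at least $1-\delta$.

*Proof.* Replace each $X_i$ by an independent sign with mean $h(X_i)$. The new records have law $Q_{\theta,b^h}$ on $2^k|\mathcal Z|$ points. By (4), their empirical law is within Hellinger distance $\frac13N_{\rm id}(\varepsilon)^{-1/2}$ of it, with probability at least $1-\delta$.

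Choose any $(\theta',b')$ whose record law is this close to the empirical law, and return $T_{\theta'}(b')$. The triangle inequality gives $H^{-2}(Q_{\theta,b^h},Q_{\theta',b'})>N_{\rm id}(\varepsilon)$. The claim follows from the definition of $N_{\rm id}$. ∎

**Lemma 2 (Existence of a local decontaminator).** Suppose that $1,h_0\in\mathcal H$. Every $h\in\mathrm{aconv}\,\mathcal H$ satisfies
$$\|T(h)\|_\infty\le\varepsilon\max\{1,\|\Psi_{\mathcal H}(h)\|_\infty/\eta\}. \tag{7}$$
Moreover, for each $y$ there is a vector $\xi$ with $\|\xi\|_1\le\varepsilon/\eta$ such that $|T_y(h)-\langle\xi,\Psi_{\mathcal H}(h)\rangle|\le\varepsilon$ on $\mathrm{aconv}\,\mathcal H$.

*Proof.* Both $T$ and $\Psi_{\mathcal H}$ are linear. After scaling $h$ down, we may assume that $\|\Psi_{\mathcal H}(h)\|_\infty\le\eta$.

Take a word in $1,h_0,h$ that contains $h$. Keep one occurrence of $h$ and expand the other positions in the anchors. The moment $A_z$ of this word is then $\omega_z$ times an absolutely convex combination of coordinates of $\Psi_{\mathcal H}(h)$. Hence $|A_z|\le\min\{\eta\omega_z,p_z\}$. By (5),
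$$\frac{|A_z|}{\sqrt{p_z}}\le\min\Big\{\eta+\frac{3\eta^2}{\sqrt{p_z}},\ \sqrt{p_z}\Big\}\le3\eta .$$
There are fewer than $3^k$ such words. By (1) and (6),
$$I_\theta(b^h\mid b^{h_0})<3^{k+2}|\mathcal Z|\eta^2=1/N_{\rm det}(\varepsilon\mid s).$$
This forces $\|T(h)\|_\infty\le\varepsilon$ and proves (7).

By the bilinear minimax theorem and (7),
$$\min_{\|\xi\|_1\le\varepsilon/\eta}\ \max_{h\in\mathrm{aconv}\,\mathcal H}\{T_y(h)-\langle\xi,\Psi_{\mathcal H}(h)\rangle\}=\max_{h\in\mathrm{aconv}\,\mathcal H}\Big\{T_y(h)-\frac\varepsilon\eta\|\Psi_{\mathcal H}(h)\|_\infty\Big\}\le\varepsilon .$$
Symmetry of the hull gives the bound in absolute value. ∎

**Lemma 3 (Uniform convergence).** Let $\mathcal F$ be a symmetric class of $[-1,1]$-valued functions with complexity at most $m$. Suppose that $n\ge C\eta^{-2}(m+\log(1/\delta))$. With probability at least $1-\delta$, the empirical moments satisfy $|\widehat A_z-A_z|\le\eta\omega_z/4$ on $\mathcal F^k$, for all $z$.

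*Proof.* We use two published inequalities.

- Maurer's inequality [15] states that if $\phi:\mathbb R^k\to\mathbb R$ is $\Lambda$-Lipschitz, then
$$\mathbb E\sup_v\sum_t\sigma_t\phi(v_t)\le\sqrt2\,\Lambda\,\mathbb E\sup_v\sum_{t,i}\sigma_{ti}v_{ti}.$$
- Bousquet's inequality [3] concerns a class of functions bounded by one with variances at most $p$. With probability at least $1-\delta$, the largest deviation $D$ of their empirical means satisfies
$$D\le2\mathbb ED+C\sqrt{p\log(1/\delta)/n}+C\log(1/\delta)/n.$$

Fix $z$ and condition on the sample, which has $n_z$ records with tag $z$. The product map is $\sqrt k$-Lipschitz on $[-1,1]^k$. By Maurer's inequality, the expected Rademacher supremum of the products over these records is at most $\sqrt{2k}\,k\sqrt{mn_z}$.

Symmetrization and $\mathbb E\sqrt{n_z}\le\sqrt{np_z}$ give $\mathbb ED\le C\sqrt{mp_z/n}$. Bousquet's inequality with $p=p_z$ now gives $D\le\eta(\sqrt{p_z}+\eta)/4$. Apply (5) and a union bound over $z$. ∎

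### A.2 Proof of Proposition 1

Abort the algorithm if Step 2 is infeasible or if it exceeds $1+K\log_2(4\sqrt K/\eta)\le CL$ rounds. In each round, apply the following results with failure probability $c\delta/L$:

- Lemma 1 in Step 1;
- Lemma 3 with $\mathcal F=\mathrm{aconv}\,\mathcal H$ in Step 2;
- Lemma 3 with $\mathcal F=\mathrm{aconv}(\mathcal G\cup\mathcal H)$ in Step 4.

Each class is fixed before its batch is drawn and has complexity at most $2m+4\log(2|\mathcal H|)$. The class in Step 4 contains every remainder $r$. Since $N_{\rm det}\le N_{\rm id}$, the total cost is (2).

Work on the event that all these bounds hold. Then every $\widehat T(h)$ is accurate to $\varepsilon$, and every probe mean that is used is accurate to $\eta/4$.

*Feasibility.* The vector from Lemma 2 has empirical error at most $\varepsilon+\varepsilon+\varepsilon/4$, so Step 2 has a solution. For any solution, consider the linear functional
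$$B_y(g)=T_y(g)-\langle\xi_y,\Psi_{\mathcal H}(g)\rangle.$$
It satisfies $|B_y|\le3\varepsilon+\varepsilon+\varepsilon/4\le5\varepsilon$ on $\mathrm{aconv}\,\mathcal H$.

*Accuracy.* Let $g=2Kh+(2K+1)r$ be explained. Then $\|\Psi_{\mathcal H\cup\{r\}}(r)\|_\infty\le\eta$. Applying (7) to the anchor set $\mathcal H\cup\{r\}$ gives $|T_y(r)|\le\varepsilon$. We also have $|\langle\xi_y,\Psi_{\mathcal H}(r)\rangle|\le\varepsilon$. Therefore
$$|B_y(g)|\le10K\varepsilon+2(2K+1)\varepsilon\le16K\varepsilon .$$
Replacing $\Psi_{\mathcal H}$ by its estimate adds at most $\varepsilon/4$.

*Termination.* By (5) and (6), $\|\Psi_{\mathcal H\cup\{r\}}(r)\|_\infty\le\|b^r\|_\infty$. If $g$ is unexplained, the left side exceeds $\eta/4$ for every remainder of $g$. Consequently,
$$\|b^g-2Kb^h\|_\infty>\eta/2\qquad\text{for all }h\in\mathrm{aconv}\,\mathcal H. \tag{8}$$

Let $D(\mathcal H)$ be the largest absolute determinant of $K$ vectors chosen from
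$$\{b^h:h\in\mathcal H\}\cup\{(\eta/4)\mathbf e_u:u\in\mathcal U\}.$$
Then $(\eta/4)^K\le D(\mathcal H)\le K^{K/2}$, where the upper bound is Hadamard's inequality.

Suppose that $D(\mathcal H\cup\{g\})\le2D(\mathcal H)$. By Cramer's rule, the coefficients of $b^g$ in a basis attaining $D(\mathcal H)$ lie in $[-2,2]$. The anchor terms of this expansion sum to $2Kb^h$ for some $h\in\mathrm{aconv}\,\mathcal H$. The remaining terms sum to a vector of sup norm at most $\eta/2$. This contradicts (8).

Each new anchor thus more than doubles $D$. At most $K\log_2(4\sqrt K/\eta)$ anchors are added, and the algorithm does not abort. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Proposition 2 and Theorem 1(i)

**Estimation.** Let $g_{a,y}(x)=\frac12\langle a(x,f(x)),\mathbf e_y-f(x)\rangle\in[-1,1]$. Then $R_a(f)=2\sum_yT_y(g_{a,y})$. Apply Proposition 1 with a proposer that always returns these $M|\mathcal Y|$ functions.

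**Reduction to a finite domain.** For learning, fix a finite $\varepsilon$-net $V\subset\mathcal S$ in the $\ell_1$ norm. Our predictors take values in $V$. Round the coordinates of each $a(x,v)$ toward zero to multiples of $\varepsilon$. This changes each residual by at most $2\varepsilon$.

Now replace $x$ by the list consisting of $h_0(x)$ and all rounded values $a(x,v)$, for $a\in\mathcal A$ and $v\in V$. The result is a world with the same mechanism and a finite feature space. We may therefore assume that $\mathcal X$ is finite.

**A randomized predictor.** A randomized predictor $q$ assigns a distribution $q(x)$ on $V$ to each $x$. Set
$$g^q_{a,y}(x)=\tfrac12\mathbb E_{v\sim q(x)}\langle a(x,v),\mathbf e_y-v\rangle,\qquad R_a(q)=2\sum_yT_y(g^q_{a,y}).$$

**Lemma 4.** Let $\mathcal A'$ be a finite witness class. Within the budget (2) with $m=\log|\mathcal A'|$, we can find $q$ such that, with probability at least $1-\delta$, $R_a(q)\le C\varepsilon$ for all $a\in\mathcal A'$.

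*Proof.* Given $(\mathcal H,\xi)$, the proposer draws $n=\lceil C\eta^{-2}\log(L|\mathcal A'|/\delta)\rceil$ records $O_1,\dots,O_n$. At time $t$ it holds probability weights $\mu_t(a)\propto\exp(\sum_{t'<t}G_{t'}(a))$, where the gains $G_t$ are defined below. It chooses $q_t$ so that
$$\sum_a\mu_t(a)\,g^{q_t}_{a,y}(x)\le\varepsilon/2\qquad\text{for all }x,y. \tag{9}$$
Such a choice exists by the minimax theorem, applied separately at each $x$. Indeed, against any distribution of $y$, the nearest point of $V$ has expected payoff at most $\varepsilon/2$.

With $\lambda=\eta^2/(|\mathcal Y|\varepsilon)$, the gains are
$$G_t(a)=\lambda\sum_y\langle\xi_y,\psi(O_t;g^{q_t}_{a,y})\rangle,\qquad \bar G_t=\sum_a\mu_t(a)G_t(a).$$
Let $z(j)$ be the tag of probe $j$. All gains at time $t$ are bounded in absolute value by
$$\Gamma_t=\lambda\sum_{y,j}|\xi_{y,j}|\,\mathbf 1\{Z_t=z(j)\}/\omega_{z(j)} .$$
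We have $\lambda\sum_{y,j}|\xi_{y,j}|\le\eta$. Hence (5) gives $\Gamma_t\le1$, and Minkowski's inequality gives $\mathbb E\Gamma_t^2\le\eta^2$.

Apply the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, to the normalizing sum of the weights. It yields
$$\sum_t(G_t(a)-\bar G_t)\le\log|\mathcal A'|+\sum_t\Gamma_t^2\qquad\text{for every }a.$$
The same inequality and Markov's inequality show that, for adapted variables with $|W_t|\le1$, with probability at least $1-e^{-\ell}$,
$$\sum_tW_t\le\sum_t\mathbb E_{t-1}[W_t+W_t^2]+\ell.$$
Use this for $\bar G_t$, for $\Gamma_t^2$, and for each $-G_t(a)$, with $\ell=\log(CL|\mathcal A'|/\delta)$. Except with probability $c\delta/L$, every $a$ satisfies
$$\sum_t\mathbb E_{t-1}[G_t(a)-\bar G_t]\le\log|\mathcal A'|+3\ell+4n\eta^2\le5n\eta^2 .$$

Let $q=\frac1n\sum_tq_t$ and $\bar g_y=\frac1n\sum_{t,a}\mu_t(a)g^{q_t}_{a,y}$. Dividing the last display by $n\lambda$ gives
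$$\sum_y\langle\xi_y,\Psi_{\mathcal H}(g^q_{a,y})-\Psi_{\mathcal H}(\bar g_y)\rangle\le5|\mathcal Y|\varepsilon. \tag{10}$$
The proposer returns the functions $g^q_{a,y}$ and $\bar g_y$.

By a union bound, (10) holds in every round. In the last round, (3) also holds for all the proposed functions. Finally, (9) gives $\sum_yT_y(\bar g_y)=\mathbb E\,\bar g_Y(X)\le\varepsilon/2$. The last predictor $q$ therefore satisfies
$$R_a(q)/2\le5|\mathcal Y|\varepsilon+32K|\mathcal Y|\varepsilon+\varepsilon/2. \qquad ∎$$

**A preliminary estimate of the atoms.** Let $m=\log(12M/\delta)$ and
$$\mathcal G_m=\{g:\mathcal X\to[-1,1]:\ \textstyle\sum_xg(x)^2\le m\}.$$
By Cauchy–Schwarz, $\mathcal G_m$ has complexity at most $m$. Proposition 1, with failure probability $\delta/3$, estimates $T(g)$ within $17K\varepsilon$ on all of $\mathcal G_m$.

Choose a distribution $\widehat P$ on $\mathcal X\times\mathcal Y$ that agrees with these estimates to the same accuracy. The true target law $P$ is one such distribution. Put $\zeta(x)=\|P(x,\cdot)-\widehat P(x,\cdot)\|_1$. Since $\mathcal G_m$ is closed under pointwise sign changes, rescaling shows that every $g:\mathcal X\to[0,1]$ satisfies
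$$\sum_xg(x)\zeta(x)\le C\varepsilon\Big(1+\sqrt{\textstyle\sum_xg(x)^2/m}\Big). \tag{11}$$

For $t\ge0$, let $\varphi(t)=\min\{1,mt/\varepsilon\}$ and $\rho(t)=t\varphi(t)$. Then $\varphi^2\le m\rho/\varepsilon$. Set $S_0=\sum_x\rho(\zeta(x))$. Taking $g=\varphi\circ\zeta$ in (11) gives $S_0\le C\varepsilon(1+\sqrt{S_0/\varepsilon})$. Hence $S_0\le C\varepsilon$.

**One extra witness.** Let $d(x,v)=P(x,\cdot)-P(X=x)v$, and define $\widehat d$ in the same way from $\widehat P$. Then
$$R_a(q)=\sum_x\mathbb E_{v\sim q(x)}\langle a(x,v),d(x,v)\rangle,\qquad \|d(x,v)-\widehat d(x,v)\|_1\le2\zeta(x).$$
Define the witness
$$a^\circ(x,v)=\varphi(\|\widehat d(x,v)\|_1)\,\mathrm{sign}\,\widehat d(x,v),$$
where the sign is taken coordinatewise. Apply Lemma 4 to $\pm\mathcal A\cup\{a^\circ\}$, with failure probability $\delta/3$, to obtain $q$.

Put $S=\sum_x\mathbb E_{v\sim q(x)}\rho(\|\widehat d(x,v)\|_1)$ and $g(x)=\mathbb E_{v\sim q(x)}\varphi(\|\widehat d(x,v)\|_1)$. Jensen's inequality gives $\sum_xg(x)^2\le mS/\varepsilon$. By (11),
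$$S\le R_{a^\circ}(q)+2\sum_xg(x)\zeta(x)\le C\varepsilon(1+\sqrt{S/\varepsilon}).$$
Hence $S\le C\varepsilon$.

**Rounding.** Draw $f(x)\sim q(x)$ independently for all $x$. Accept the draw if $\sum_x\rho(\|\widehat d(x,f(x))\|_1)\le2S$, and otherwise repeat. The learner can check this condition. By Markov's inequality, it holds with probability at least $1/2$.

Fix $a\in\mathcal A$ and consider an unconditioned draw. Write
$$W_x=\langle a(x,f(x)),d(x,f(x))\rangle,\qquad t_x=\max\{\|\widehat d(x,f(x))\|_1,\zeta(x)\}.$$
Then $R_a(f)=\sum_xW_x$ has mean $R_a(q)$. Moreover, $|W_x|\le3t_x$ and $\sum_x\mathbb E\rho(t_x)\le S+S_0$. We split the sum into two parts.

- The terms $W_x\mathbf 1\{t_x>\varepsilon/m\}$ have total absolute value at most $3\sum_x\rho(t_x)$. This is at most $C\varepsilon$ both in expectation and on acceptance.
- The terms $W_x\mathbf 1\{t_x\le\varepsilon/m\}$ are independent and bounded by $3\varepsilon/m$. Their total variance is at most $9(\varepsilon/m)(S+S_0)$. By Bernstein's inequality, their sum is within $C\varepsilon$ of its mean, except with probability $2e^{-m}$.

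Conditioning on acceptance at most doubles the failure probability. Thus $|R_a(f)-R_a(q)|\le C\varepsilon$ for all $a\in\mathcal A$, except with probability $4Me^{-m}=\delta/3$.

This proves Proposition 2. The case $h_0=0$, $s=0$ is Theorem 1(i). ∎

### B.2 Proof of Theorem 2(i)

Use Lemma 1 with $h=1$ to estimate $\pi=\mathbb P(Y=1)$ by $\widehat\pi\in[0,1]$, with error at most $\varepsilon$. We then proceed in stages. Each stage starts from a pair $(h_0,s)$ with $\kappa_\theta(b^{h_0})\ge s$. The first stage uses $(0,0)$.

In a stage, put $\bar s=s+\varepsilon$. Partition $[0,1]$ at the points
$$\widehat\pi\pm\bar s\big((1+\varepsilon/\bar s)^j-1\big),\qquad j=0,1,\dots$$
There are at most $C(\bar s/\varepsilon)\log(1/\varepsilon)$ intervals. The interval containing $v$ has length at most $\varepsilon(1+|v-\widehat\pi|/\bar s)$.

Apply Proposition 2 to the witness $\mathrm{sign}(v-\widehat\pi)$ and the witnesses $c(x)w(v)$, where $c\in\mathcal C$ and $w$ is a constant sign on each interval. Let $f$ be the resulting predictor, and let $h'=\mathrm{sign}(f-\widehat\pi)$. Then
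$$\mathrm{Cov}(Y,h'(X))=\mathbb E[h'(Y-f)]+\mathbb E|f-\widehat\pi|+(\widehat\pi-\pi)\mathbb Eh'\ \ge\ \mathbb E|f-\widehat\pi|-C\varepsilon .$$
This covariance equals $T_1(h')-\pi(T_0(h')+T_1(h'))$. Lemma 1 therefore gives a lower estimate $s'$ of it with error at most $C\varepsilon$.

If $s'>2\bar s$, start a new stage from $(h',s')$. Strengths are at most one, so there are at most $C\log(1/\varepsilon)$ stages.

Otherwise $\mathbb E|f-\widehat\pi|\le C\bar s$. We return the predictor $\tilde f$ obtained by rounding $f$ to interval midpoints. For every measurable $w:[0,1]\to[-1,1]$, the function $w(\tilde f)$ is a convex combination of the sign patterns above, evaluated at $f$. Hence
$$\mathrm{ECE}_{\mathcal C}(\tilde f)\le C\varepsilon+\mathbb E|f-\tilde f|\le C\varepsilon+\varepsilon(1+\mathbb E|f-\widehat\pi|/\bar s)\le C\varepsilon .$$

In each stage, the second term in the braces of (2) is at most
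$$CN_{\rm det}(\varepsilon\mid s)\{\log M+(1+s/\varepsilon)\log(1/\varepsilon)\}\le CN^*(\varepsilon,M)\log(1/\varepsilon).$$
Divide the failure probability among the stages and add their budgets. ∎

### B.3 Proofs of the corollaries

*Corollary 1.* The maps $Q$ and $T$ are continuous on the compact set $\Theta\times[-1,1]^{\mathcal U}$. The stated implication is therefore equivalent to $N_{\rm id}(\varepsilon)<\infty$ for all $\varepsilon>0$. Theorem 1 gives the first claim.

If $\Theta$ is semialgebraic, both costs are semialgebraic functions of $\varepsilon$, by quantifier elimination. A positive semialgebraic function is asymptotic at $0$ to a constant times a rational power [18]. We have $\alpha\ge\alpha'$ because $N_{\rm id}\ge N_{\rm det}$. Small multiples of $b^*$ show that $\alpha'\ge2$. Theorem 1 now gives the rates. ∎

*Corollary 2.* Define $\eta$ using $\bar N$, with $h_0=0$ and $s=0$. Lemma 2 involves only the true mechanism, so it remains valid. The model is otherwise used only in Lemma 1, which is called at most $CL$ times. Replace each call by an empirical mean over $C\varepsilon^{-2}\log(\bar L/\delta)$ fresh clean pairs. The argument then goes through with $\bar L$ in place of $L$. ∎

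## Appendix C. Proofs of the lower bounds

A test with both error probabilities at most $1/4$ requires total variation distance at least $1/2$. We use the standard inequalities
$$\mathrm{TV}\le H,\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2},\qquad H^2(P^n,Q^n)\le nH^2(P,Q).$$
Write $\bar b=\mathbb E_\theta b(U_0)$. Under Assumption 1(a), Cauchy–Schwarz over the tags gives
$$\bar b^2\le I_\theta(b\mid0). \tag{12}$$

### C.1 Proof of Theorem 1(ii)

**Identification.** Take two one-bit worlds whose values of $T$ differ by more than $6\varepsilon$ in coordinate $y$. Let $H$ be the Hellinger distance between their record laws. Use the witnesses $\mathbf 1\{x=\pm1\}\mathbf e_y$.

For estimation, take a predictor with $f_y\equiv0$. The two residuals are $\mathbb P(X=\pm1,Y=y)$, and one of them differs between the worlds by more than $3\varepsilon$. With that witness alone, an estimator distinguishes the worlds. Hence $n\ge1/(4H^2)$.

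For learning, suppose that $H\le\varepsilon$. By Assumption 1(a), the two values of $\mathbb E[Xf_y(X)]$ differ by at most $2\varepsilon$, for every $f$. In a world where $\mathrm{MC}(f)\le\varepsilon$, this value is within $2\varepsilon$ of $T_\theta(b)_y$. No predictor is therefore multicalibrated in both worlds, and again $n\ge1/(4H^2)$.

**Detection.** Take $(\theta,b)$ with $|T_\theta(b)_y|>6\varepsilon$, and put $I=I_\theta(b\mid0)$. Let $J=\lfloor M/2\rfloor$ and $\mathcal X=\{\pm1\}^J$. Use the witnesses $\mathbf 1\{x_j=\pm1\}\mathbf e_y$.

In world $0$, every $P_u$ is uniform. In world $j\ge1$, the coordinates are independent under $P_u$; coordinate $j$ has mean $b(u)$ and the others are uniform.

Consider the likelihood ratios of one record relative to world $0$. Under world $0$ and given $Z$, they have mean one and are independent across $j$. Each has second moment $1+I$. For $n$ records, the uniform mixture of worlds $1,\dots,J$ thus has $\chi^2$ divergence $((1+I)^n-1)/J$ from world $0$. Distinguishing world $0$ from all the others requires
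$$n\ge\frac{\log(J+1)}I\ge\frac{\log M}{2I}. \tag{13}$$

An estimator gives such a test. With $f_y\equiv0$, the multicalibration error is $\mathbb P(Y=y)/2$ in world $0$. It is larger by $|T_\theta(b)_y|/2$ in every other world.

A learner also gives such a test, provided that $|\bar b|\le2\varepsilon$. Let $\widehat f(j)$ be the uniform average of $x_jf_y(x)$. In world $0$, multicalibration implies $|\widehat f(j)|\le2\varepsilon$ for every $j$. In world $j$, the density of $X$ relative to the uniform law is $1+\bar bx_j$. There multicalibration implies
$$|\widehat f(j)|\ge|T_\theta(b)_y|-2\varepsilon-|\bar b|>2\varepsilon .$$

**Combining the bounds.** For estimation we obtain $n\ge N_{\rm id}(6\varepsilon)/4$ and $n\ge N_{\rm det}(6\varepsilon)(\log M)/2$. This proves the first claim.

For learning, each of these bounds holds whenever the corresponding cost exceeds $\varepsilon^{-2}$. In that case the supremum can be restricted to $H<\varepsilon$ or to $I<\varepsilon^2$, respectively. In the second case, (12) gives $|\bar b|\le\varepsilon$.

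It remains to cover a cost that is at most $\varepsilon^{-2}$. Apply (13) to $\theta^*$ and $b=(7\varepsilon/\nu)b^*$. Here $\bar b=0$ and $I\le2^k(7\varepsilon/\nu)^2$. Hence $n\ge c\nu^2\varepsilon^{-2}\log M$, which covers either term. ∎

### C.2 Proof of Theorem 2(ii)

The witnesses in Appendix C.1 are group indicators, and their residuals are bounded by ECE. The learning bounds there therefore apply to $n_{\rm ECE}$. It remains to prove the bound involving $N_{\rm lev}$. Put $\gamma=128\varepsilon$.

**Lemma 5.** Let $\beta,b\in[-\frac14,\frac14]^{\mathcal U}$ satisfy
$$\bar\beta=\bar b=0,\qquad \mathbb E_\theta[Y\beta(U_0)]=s_1>0,\qquad \mathbb E_\theta[Yb(U_0)]=\gamma.$$
If $M\ge1/\varepsilon$, then $n_{\rm ECE}(\varepsilon,M)\ge cs_1/(\varepsilon I_\theta(b\mid\beta))$.

*Proof.* If $s_1<24\gamma$, this follows from (13). Otherwise let $J\ge8$ be the largest power of two not exceeding $s_1/(3\gamma)$.

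Let $\mathcal X=[J]\times\{\pm1\}$ and $t_i=(2i-J-1)/(2J)$. For $\tau\in\{\pm1\}^J$, define a world by
$$P_u(i,\sigma)=\frac{1+t_i\beta(u)+\sigma\tau_ib(u)}{2J}.$$
The target marginal is uniform, and the regression function is
$$f^\star(i,\sigma)=\pi+t_is_1+\sigma\tau_i\gamma,\qquad \pi=\mathbb P_\theta(Y=1).$$
Its $2J$ values are pairwise at least $\gamma$ apart.

Identify $\mathcal X$ with a vector space over $\mathbb F_2$. As groups, take the sets $\{\chi=\pm1\}$ for all characters $\chi$. There are at most $4J\le M$ of them. If $\mathrm{ECE}_{\mathcal C}(f)\le\varepsilon$, every character satisfies
$$\sum_v\Big|\sum_{x:f(x)=v}\chi(x)(f^\star(x)-v)\Big|\le4J\varepsilon .$$
By orthogonality, the average of $|\sum_x\chi(x)d_x|$ over characters is at least $\max_x|d_x|$, for any real numbers $d_x$. Hence
$$\sum_v\ \max_{x:f(x)=v}|f^\star(x)-v|\le4J\varepsilon .$$

Call $x$ *bad* if $|f^\star(x)-f(x)|\ge\gamma/2$. If the level set of $v$ contains $t$ bad points, at least half of their regression values lie on one side of $v$. By separation, the maximum for this level set is at least $t\gamma/4$. There are therefore at most $16J\varepsilon/\gamma=J/8$ bad points. It follows that the signs of $f(i,+1)-\pi-t_is_1$ recover all but at most $J/8$ coordinates of $\tau$.

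Let $\tau$ be uniform. By Hoeffding's inequality, a Hamming ball of radius $J/8$ has measure at most $e^{-9J/32}$. By Fano's inequality, the mutual information between $\tau$ and the records must be at least
$$\tfrac34\cdot\tfrac{9J}{32}-\log2\ge J/10.$$

For an upper bound on this information, compare each record law with the law obtained by setting $b=0$. At tag $z$, the latter has density at least $2^{-k}p_z$ relative to the uniform law on $\mathcal X^k$. The two densities differ by at most the sum of the absolute moments that appear in (1) for this tag. By Cauchy–Schwarz, the $\chi^2$ divergence is at most $6^kI_\theta(b\mid\beta)$.

The mutual information is thus at most $n6^kI_\theta(b\mid\beta)$. Since $J>s_1/(6\gamma)$, the lemma follows. ∎

Now let $\varepsilon'=16\gamma$ and $s>0$. Take $(\theta,b,\beta)$ admissible for $N_{\rm det}(\varepsilon'\mid s)$, and put $I=I_\theta(b\mid\beta)$. We show that $n_{\rm ECE}\ge c\nu^3s/(\varepsilon'I)$.

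Suppose first that $I\le\varepsilon'^2/4$. By (12), $|\mathrm{Cov}(Y,b(U_0))|\ge\varepsilon'/2=8\gamma$. We can therefore apply Lemma 5 to $\pm(\beta-\bar\beta)/8$ and $t(b-\bar b)$, for a suitable sign and some $|t|\le1/8$. In this application $s_1\ge s/8$.

Each new word moment is a bounded linear combination of the old moments in (1), plus a term of size at most $C|\bar b|p_z$. The new value of (1) is thus at most $C(I+\bar b^2)\le CI$. Lemma 5 gives the claim.

Suppose instead that $I>\varepsilon'^2/4$, so that $s/(\varepsilon'I)\le4\varepsilon'^{-3}$. Apply Lemma 5 to $\theta^*$, with $\beta=\pm b^*/4$ and $b=\pm(\gamma/\nu)b^*$. This is allowed because $\varepsilon\le\nu/512$. Here $s_1=\nu/4$, and (1) is at most $3^k(\gamma/\nu)^2$. Hence $n_{\rm ECE}\ge c\nu^3\varepsilon^{-3}$, which again gives the claim.

Taking suprema yields $n_{\rm ECE}\ge c\nu^3N_{\rm lev}(\varepsilon')$. Since $N(\varepsilon,M)$ is nonincreasing in $\varepsilon$, the theorem follows. ∎

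## Appendix D. Calculations for Section 4.2

The mean of a $[-1,1]$-valued statistic differs by at most $2H$ between laws at Hellinger distance $H$. We use this fact in the last two examples.

**PU and UU learning.** Here $k=2$, $U_0=Y$, and there is no tag. Taking $b=b'=1$ with two different priors gives $N_{\rm id}=\infty$.

Put $I=I_\theta(b\mid0)$. Then $|\mathbb Eb(U_i)|\le\sqrt I$ for $i=1,2$, so $\Delta|b(1)-b(0)|\le2\sqrt I$. It follows that
$$\|T_\theta(b)\|_\infty\le\|b\|_\infty\le3\sqrt I/\Delta,$$
which is the stated bound on $N_{\rm det}$.

**Similar and dissimilar pairs.** Let the $U_i\in\{\pm1\}$ be independent with mean $\mu\in[\Delta,1/2]$. Let $Y=\mathbf 1\{U_0=1\}$ and $Z=U_1U_2$. Assumption 1 holds with $\nu\ge1/4$.

Put $t_b=\mathbb E[U_0b(U_0)]$. The coordinates of $T_\theta(b)$ are $(\bar b\pm t_b)/2$, and $\kappa_\theta(\beta)=|t_\beta-\mu\bar\beta|/2$. Both tags have probability at least $3/8$. Evaluating the words in (1) gives
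$$I_\theta(b\mid\beta)\asymp\bar b^2+t_b^2(\mu^2+t_b^2+t_\beta^2).$$
Admissibility implies $|\bar b|+|t_b|>2\varepsilon$ and $\mu+|t_\beta|\ge2s$. Hence
$$N_{\rm det}(\varepsilon\mid s)\le C\varepsilon^{-2}(\Delta+\varepsilon+s)^{-2}.$$
For $s\le1/4$, this order is attained by taking $\mu=\Delta$ and centered $b,\beta$ with $t_b=3\varepsilon$ and $t_\beta=2s$. The formulas for $N_{\rm det}$ and $N_{\rm lev}$ follow.

For $N_{\rm id}$, the means of $X_1$, $Z$, $ZX_1$, and $ZX_1X_2$ are $\bar b$, $\mu^2$, $\mu t_b$, and $t_b^2$. Consider two worlds at distance $H$, in which $t_b$ takes the values $t$ and $t'$.

- If $tt'\le0$, the third mean gives $\Delta|t-t'|\le2H$.
- If $tt'>0$ and $|t'|>\Delta$, the fourth mean gives the same bound.
- If $|t'|\le\Delta$, the second mean gives $|\mu-\mu'|\le H/\Delta$. The third then gives $\Delta|t-t'|\le3H$.

Thus $N_{\rm id}\le C(\Delta\varepsilon)^{-2}$. Conversely, take $\mu=\Delta$ and compare $b$ with $-b$, where $\bar b=0$ and $t_b=3\varepsilon$. The cell probabilities are bounded below and differ by $O(\Delta\varepsilon)$. Hence $H^2\le C\Delta^2\varepsilon^2$.

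Independent draws from the one-point marginals correspond to the shorter record $(Z,X_1)$. For this record, with $\mu=\Delta$ known, $I_\theta(b\mid\beta)\asymp\bar b^2+\Delta^2t_b^2$ for every $\beta$. Therefore $N_{\rm lev}\asymp\Delta^{-2}\varepsilon^{-3}$, and Theorem 2(ii) applies.

**Triples with one positive.** Write $b(1)=\bar b+2t$ and $b(0)=\bar b-t$. The coordinates of $T_\theta(b)$ are $(\bar b+2t)/3$ and $2(\bar b-t)/3$. The record law is determined by
$$\mathbb EX_1=\bar b,\qquad \mathbb EX_1X_2=\bar b^2-t^2,\qquad \mathbb EX_1X_2X_3=\bar b^3-3\bar bt^2+2t^3 .$$
Hence $I_\theta(b\mid0)\asymp\bar b^2+t^4$, and $N_{\rm det}\asymp\varepsilon^{-4}$.

Both $\bar b$ and $t^3$ are polynomials in these three means, so each changes by $O(H)$ between two worlds. Since $|t-t'|^3\le4|t^3-t'^3|$, we obtain $N_{\rm id}\le C\varepsilon^{-6}$.

Conversely, take $\bar b=0$ and $t=\pm\varepsilon$. The values of $T$ differ by $4\varepsilon/3$. The cell probabilities are bounded below and differ by $O(\varepsilon^3)$. Therefore $N_{\rm id}\ge c\varepsilon^{-6}$.

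Finally, $N_{\rm lev}\le N_{\rm det}/\varepsilon\le C\varepsilon^{-5}$, so this term does not affect the ECE rate. ∎
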